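# EXACT RATES FOR HAAR-INVARIANT ESTIMATORS OF NONQUADRATIC FUNCTIONALS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density in a Hölder ball of regularity $s$ on $[0,1)^d$. For $d=1$, Kerkyacharian and Picard used the Haar basis to estimate $\int f^3$ at the optimal rate, which is that of $\int f^2$. We determine how far this extends. Call an estimator Haar-invariant if it is unchanged when the two halves of any dyadic cube are exchanged. For $s\ge1$ and an integer $m\ge2$, the best rate of such estimators of $\int f^m$ is $n^{-\rho}$, where
$$\rho=\min\Big\{\frac12,\ \min_{2\le l\le m}\frac{l(s+l-1)}{(l-1)d+2(s+l-1)}\Big\}.$$
They miss the unrestricted minimax rate exactly when $1<s<d/2-1$. For them, the cube is strictly harder than the square exactly when $d(s-2)>2(s+1)(s+2)$. The formula extends to $\int\Phi(f)$ for smooth $\Phi$ whose derivatives of order at least two do not vanish at 1. For $d=1$ we also consider estimators of $\int f^3$ that only record which observations share a dyadic interval at certain nonrandom levels. To reach the optimal rate they need two levels if $s<1/4$, and three if $s<1/12$.

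*AMS subject classifications.* 62G05, 62G20.

*Key words and phrases.* Minimax lower bound, integral functional, Haar basis, invariant estimator, Richardson extrapolation.

**1. Introduction.** We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $[0,1)^d$ with Hölder regularity $s$. Our aim is to find the best accuracy with which $\int f^m$, and more generally $\int\Phi(f)$, can be estimated by a procedure that has the symmetries of the Haar basis.

With no restriction on the procedure, the minimax rate for an integer power is
$$n^{-\min\{1/2,\ 4s/(d+4s)\}}.\tag{1}$$
Bickel and Ritov (1988) treated the square in dimension one, and Birgé and Massart (1995) obtained the lower bound for general functionals. Kerkyacharian and Picard (1996) attained (1) for the cube, with $d=1$ and $s<1/4$. Tchetgen, Li, Robins and van der Vaart (2008) did so for integer powers in any dimension, using other projections as well.

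The estimator of Kerkyacharian and Picard rests on the multiplication rules of the Haar functions. The adaptive estimator of Mukherjee, Tchetgen Tchetgen and Robins (2015) also needs this basis for nonquadratic functionals. In dimension one the poor approximation power of step functions costs nothing, since the parametric rate is reached at $s=1/4$. In higher dimension it matters. The bias of the plain quadratic Haar estimator at level $j$ stays of order $2^{-2j}$ for $s\ge1$, and the usual balance with the variance stalls at $n^{-4/(d+4)}$. Is this a defect of one estimator, or of the basis?

To make the question precise, we consider all estimators that are unchanged when the two halves of a dyadic cube are exchanged. They include every function of the Haar projection kernels evaluated at pairs of observations. Put
$$t=\min(s,1),\qquad \sigma_l=s+(l-1)t,\qquad \rho_l=\frac{l\sigma_l}{(l-1)d+2\sigma_l}.\tag{2}$$
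We prove that the optimal rate for $\int f^m$ in this class is $n^{-\min\{1/2,\rho_2,\dots,\rho_m\}}$, for every $s>0$, $d\ge1$ and $m\ge2$. The main points are the following.

1. The Haar method does not saturate at $s=1$. It reaches $n^{-1/2}$ if and only if $s\ge\max(d/4,\,d/2-1)$.
2. It falls short of (1) exactly when $1<s<d/2-1$. For $d=8$ and $s=2$, the exponent for $\int f^2$ is $1/3$ for the plain estimator, $3/7$ for the best invariant one, and $1/2$ without restriction.
3. Within this class the square no longer sets the rate for all powers. The cube is strictly harder when $d(s-2)>2(s+1)(s+2)$. For each $m$ there are $s$ and $d$ for which the powers $2,\dots,m$ all have different rates.
4. In dimension one, Kerkyacharian and Picard add a second resolution level below $s=1/4$ and a third below $s=1/12$. Among estimators built from the Haar kernels at nonrandom levels, both additions are necessary. We find the exact rates available with one level and with two.

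The lower bounds do not cover procedures that break the symmetry, such as corrections of a smooth pilot estimate or averages over shifted grids.

Several of our tools have precedents. Extrapolation over tuning parameters was applied to entropy by Sricharan, Wei and Hero (2013) and by Delattre and Fournier (2017). Closest to our estimator is that of Noshad and Hero (2018), who combine histograms of several widths to estimate divergences and report the parametric rate under $d/2$ derivatives. Truncating a multilevel expansion by comparing bias and variance follows Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008).

For lower bounds by moment matching, see Lepski, Nemirovski and Spokoiny (1999). For their use with symmetric functionals of discrete distributions, see Valiant (2011) and Acharya, Orlitsky, Suresh and Tyagi (2017). Here the mixtures have to be generated by symmetries acting on smooth densities. We obtain them by perturbing a linear density with the sign pattern of Prouhet (1851). To our knowledge, the rates for $s>1$ and the necessity statements in point 4 are new.

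Section 2 gives the definitions and three lemmas. Section 3 explains the construction on $\int f^2$, and Section 4 proves the main result. Section 5 counts levels in dimension one. Section 6 treats general $\Phi$ and scrambled samples. The two probabilistic lemmas are proved in the Appendix.

**2. Haar projections and Hölder balls.**

2.1. *Algebra and symmetries.* Let $U=[0,1)^d$. Let $\mathcal D_j$ be the partition of $U$ into half-open dyadic cubes of side $2^{-j}$, and $V_j$ the space of functions constant on these cubes. The orthogonal projection $E_j$ on $V_j$ has kernel $G_j(x,y)$, equal to $2^{jd}$ if $x$ and $y$ share a cube of $\mathcal D_j$ and to 0 otherwise. Write $D_{j,j'}=E_{j'}-E_j$. We use three elementary facts.

(i) The $V_j$ form an increasing sequence of algebras.

(ii) If $w\in V_j$ and $j'\ge j$, then $\int w\,D_{j,j'}f=\int w\,(f-E_jf)=0$.

(iii) If $j_1\le\dots\le j_m$, then $\int\prod_{u\le m}G_{j_u}(x,y_u)\,dx=\prod_{u<m}G_{j_u}(y_m,y_u)$.

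A *swap* cuts one dyadic cube in half along one coordinate, exchanges the halves by translation, and fixes all other points. Let $\Gamma$ be the group generated by the swaps. Its elements preserve Lebesgue measure, hence every functional $\int\Phi(f)$. They also preserve every kernel $G_j$.

DEFINITION 1. An estimator $T$ is *Haar-invariant* if $T(\tau X_1,\dots,\tau X_n)=T(X_1,\dots,X_n)$ for all $\tau\in\Gamma$.

Any function of the array $(G_j(X_i,X_{i'}))_{j,i,i'}$ is Haar-invariant. By (iii), this includes the $U$-statistics of Kerkyacharian and Picard, even when their levels are selected by comparing such statistics. A swap sends each isotropic Haar function to plus or minus a Haar function of the same level. Plug-in estimators based on levelwise soft or hard Haar thresholding are therefore invariant too.

2.2. *Hölder balls and extrapolation.* Fix $s>0$, $M>1$ and a compact interval $I\subset[0,\infty)$ with 1 in its interior. Put $p=\lceil s\rceil-1$. Let $\mathcal F$ be the set of densities $f:U\to I$ whose derivatives of order at most $p$ are bounded by $M$, those of order $p$ being Hölder continuous with exponent $s-p$ and constant $M$. For $\Phi\in C^\infty(I)$, set
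$$R(T)=\sup_{f\in\mathcal F}\Big\{E_f\Big(T-\int\Phi(f)\Big)^2\Big\}^{1/2},\qquad R_n(\Phi)=\inf_{T\text{ Haar-invariant}}R(T).$$

The positive constants $c,C$ may depend on $s,d,M,I,\Phi$ and on the degrees $l,m$. The sample size is assumed large enough. We write $2^j\sim x$ when $j$ is the least integer with $2^j\ge x$. For $f\in\mathcal F$,
$$\|f-E_jf\|_\infty+\|D_{j,j'}f\|_\infty\le C2^{-jt},\qquad j'\ge j.\tag{3}$$

Given $m\ge2$, put $L=mp$ and define coefficients $c_q$ and $b_q$ by
$$\sum_{q=0}^Lc_qz^q=\prod_{i=1}^L\frac{z-2^{-i}}{1-2^{-i}},\qquad \sum_{q=0}^{L+1}b_qz^q=(z-1)\sum_{q=0}^Lc_qz^q.$$
An empty product is 1. Thus
$$\sum_qc_q=1,\qquad \sum_qb_q2^{-iq}=0\quad(0\le i\le L).\tag{4}$$

LEMMA 1. *For $f\in\mathcal F$, $w\in V_j$ and $2\le k\le m$,*
$$\Big|\sum_qb_q\int w\,(D_{j,j+q}f)^k\Big|\le C\|w\|_\infty2^{-j\sigma_k}.$$

PROOF. Let $P$ be a polynomial of degree at most $p$, and let $h=2^{-q}$. On the cube of $\mathcal D_q$ with lower corner $z$,
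$$D_{0,q}P=\int_UP(z+hy)\,dy-\int_UP.$$
This is a polynomial in $(z,h)$ of total degree at most $p$. By Faulhaber's formula for sums of powers, the sum $h^d\sum_zz^\alpha$ over the corners is a polynomial in $h$ of degree at most $|\alpha|$. Hence $\int(D_{0,q}P)^k$ is a fixed polynomial in $2^{-q}$ of degree at most $kp\le L$. By (4) and rescaling,
$$\sum_qb_q\int_Q(D_{j,j+q}P)^k=0\qquad(Q\in\mathcal D_j).$$

Take for $P$ a Taylor polynomial of $f$ at a point of $Q$, so that $|f-P|\le C2^{-js}$ on $Q$. On $Q$, the functions $D_{j,j+q}f$ and $D_{j,j+q}P$ differ by at most $C2^{-js}$, and by (3) both are bounded by $C2^{-jt}$. Their $k$th powers thus differ by at most $C2^{-j\sigma_k}$. Since $w$ is constant on $Q$, summing over $Q$ proves the lemma. □

2.3. *Two probabilistic bounds.* Take $m$ disjoint subsamples of size $N=\lfloor n/m\rfloor$. Let $\hat E_j^u(x)$ be the average of $G_j(x,X_i)$ over the $u$th subsample. For a known bounded function $g$, we call
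$$S=\int g\prod_{u=1}^m\hat E_{j_u}^u$$
the *product estimator* of $\int g\prod_uE_{j_u}f$. It is unbiased. A linear combination of such integrals is estimated term by term. For $g=1$, (iii) shows that these estimators are Haar-invariant.

LEMMA 2. *For $f\in\mathcal F$ and $j_1\le\dots\le j_m$,*
$$\operatorname{Var}S\le\frac{C\|g\|_\infty^2}{n}\prod_{u=1}^{m-1}\max\Big(1,\frac{2^{j_ud}}n\Big).$$

By *digit $a$* of $x\in U$ we mean the $a$th binary digit of its first coordinate $x^1$. To *flip* it is to change that digit alone. Given positions $a_1<\dots<a_{l-1}$, call a set or function *free* if it is unchanged by flipping any of these digits. All our nonparametric lower bounds come from the next statement.

LEMMA 3. *Let $l\ge2$, $\Phi^{(l)}(1)\ne0$ and $1\le a_1<\dots<a_{l-1}=a$. Partition $U$ into $K\ge n/4$ free blocks of equal volume. Refine this partition into a total of $K'\ge K$ free subblocks of equal volume. Suppose that $T$ is unchanged by each of the following operations:*

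- *flipping one digit $a_i$ of all observations in one block;*
- *flipping digit $a$ of all observations in one subblock.*

*Then*
$$R(T)\ge c\min\Big\{\Pi,\ \Big(\frac{K^{l-2}K'}{n^l}\Big)^{1/2}\Big\},\qquad \Pi=2^{-as}\prod_{i=1}^{l-1}(2^{-a_i}+2^{-as}).$$
*The constant does not depend on $n$, the positions or the partitions.*

**3. The quadratic functional.** For the square, one extrapolation is enough. We take $m=2$ in this section.

DEFINITION 2. The *extrapolated quadratic estimator* is
$$T_2=\sum_qc_q\int\hat E^1_{J+q}\hat E^2_{J+q},\qquad 2^J\sim n^{2/(d+2\sigma_2)}.$$

THEOREM 1. *For $\Phi(y)=y^2$, the estimator $T_2$ is Haar-invariant and $R(T_2)\le Cn^{-\min\{1/2,\rho_2\}}$.*

3.1. *Proof of Theorem 1.* Put $F_j=\sum_qc_q\int(E_{j+q}f)^2$. Then $ET_2=F_J$, and $F_j\to\int f^2$ as $j\to\infty$. By (ii) and $\sum_qb_q=0$,
$$F_{j+1}-F_j=\sum_qb_q\int(E_{j+q}f)^2=\sum_qb_q\int(D_{j,j+q}f)^2.$$
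Summing Lemma 1 over $j\ge J$ bounds the bias by $C2^{-J\sigma_2}$. Lemma 2 bounds the variance by $C(n^{-1}+2^{Jd}n^{-2})$. The choice of $J$ gives the result. □

REMARK. For $s>1$ the bias exponent is $s+1$, where a smooth basis would give $2s$. A ripple of height $2^{-Js}$ can leave all averages at level $J$ unchanged and still correlate with the slope of $f$, which varies by $2^{-J}$ across a cube. Theorem 3 shows that no invariant estimator escapes this effect.

**4. The cube and higher powers.** Fix $m\ge2$ and $2^{j_0}\sim n^{1/d}$. With Section 6 in mind, we estimate $\int gf^m$ for a known $g\in V_{j_0}$. The estimator has two kinds of terms.

*Coarse term.* Put
$$F_j=\sum_qc_q\int g\,(E_{j+q}f)^m,$$
and let $\hat F$ be the product estimator of $F_{j_0}$.

*Detail terms.* Consider the indices $\lambda=(l,k,j,j_1,\dots,j_{l-k})$ with
$$2\le k\le l\le m,\qquad j\ge j_0,\qquad j_0<j_u\le j.$$
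The $j_u$ are not ordered. Put
$$B_\lambda=\frac{m!}{k!\,(l-k)!\,(m-l)!}\sum_qb_q\int g\,(E_{j_0}f)^{m-l}\Big(\prod_{u=1}^{l-k}D_{j_u-1,j_u}f\Big)(D_{j,j+q}f)^k.$$
Expanding the differences gives its product estimator $\hat B_\lambda$. Finally set
$$Y=j_1+\dots+j_{l-k}+(k-1)j,\qquad \beta_\lambda=2^{-js-tY},\qquad \omega_\lambda=n^{-l/2}2^{dY/2}.$$
The last two quantities will bound the size of $B_\lambda$ and the standard deviation of $\hat B_\lambda$.

DEFINITION 3. The *extrapolated estimator of order $m$* is
$$T_m(g)=\hat F+\sum_{\lambda:\ \omega_\lambda\le\beta_\lambda}\hat B_\lambda.$$

The sum is finite because $Y\ge j$. The estimator $T_m(1)$ is Haar-invariant.

THEOREM 2. *For all $f\in\mathcal F$ and $g\in V_{j_0}$,*
$$\Big\{E\Big(T_m(g)-\int gf^m\Big)^2\Big\}^{1/2}\le C\|g\|_\infty\,n^{-\min\{1/2,\rho_2,\dots,\rho_m\}}.$$

THEOREM 3. *If $\Phi''(1)\ne0$, then $R_n(\Phi)\ge cn^{-1/2}$. If $l\ge2$, $\Phi^{(l)}(1)\ne0$ and $\rho_l\le1/2$, then $R_n(\Phi)\ge cn^{-\rho_l}$. Consequently, for $\Phi(y)=y^m$ with $m\ge2$ an integer,*
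$$R_n(\Phi)\asymp n^{-\min\{1/2,\rho_2,\dots,\rho_m\}}.$$

4.1. *Proof of Theorem 2.* We may assume $\|g\|_\infty\le1$. In the identity $F_{j+1}-F_j=\sum_qb_q\int g(E_{j+q}f)^m$, write $E_{j+q}f=E_jf+D_{j,j+q}f$ and expand. The term of degree zero in $D_{j,j+q}f$ disappears by (4), and the term of degree one by (i) and (ii). Since $F_j\to\int gf^m$,
$$\int gf^m=F_{j_0}+\sum_{j\ge j_0}\sum_{k=2}^m\binom mk\sum_qb_q\int g\,(E_jf)^{m-k}(D_{j,j+q}f)^k.$$
Substituting $E_jf=E_{j_0}f+\sum_{j_0<i\le j}D_{i-1,i}f$ gives
$$\int gf^m=F_{j_0}+\sum_\lambda B_\lambda.\tag{5}$$

1. *Size of the terms.* In $B_\lambda$, the factor multiplying $(D_{j,j+q}f)^k$ belongs to $V_j$. By (3) it is bounded by $C2^{-t\sum_uj_u}$. Lemma 1 gives $|B_\lambda|\le C\beta_\lambda$. In particular, the series (5) converges absolutely.

2. *Variance of the terms.* Each $\hat B_\lambda$ is a combination, with bounded coefficients, of a bounded number of product estimators. In each of these, $m-l$ levels equal $j_0$, one level lies in $\{j_u-1,j_u\}$ for each $u$, and $k$ levels lie in $[j,j+L+1]$. A largest level is found among the last $k$. Since $n\le2^{j_0d}\le2^dn$, Lemma 2 gives
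$$\operatorname{Var}\hat B_\lambda\le\frac Cn\Big(\frac{2^{jd}}n\Big)^{k-1}\prod_u\frac{2^{j_ud}}n=C\omega_\lambda^2.$$
In the same way, $\operatorname{Var}\hat F\le C/n$.

3. *Summation.* By Minkowski's inequality, the root mean squared error is at most
$$Cn^{-1/2}+C\sum_\lambda\min(\beta_\lambda,\omega_\lambda).\tag{6}$$
Fix $l$ and put $Z=(l-1)j-Y=\sum_u(j-j_u)\ge0$. The pair $(Y,Z)$ determines $j$, and it arises from at most $m(1+Z)^m$ indices $\lambda$. Moreover,
$$\beta_\lambda=2^{-sZ/(l-1)}\,2^{-Y\sigma_l/(l-1)}.$$
For positive $A,A',\alpha,\alpha'$, summing two geometric series gives
$$\sum_{Y\in\mathbf Z}\min(A2^{-\alpha Y},A'2^{\alpha'Y})\le C(\alpha,\alpha')A^{1-\theta}(A')^{\theta},\qquad\theta=\frac\alpha{\alpha+\alpha'}.$$
Take $\alpha=\sigma_l/(l-1)$ and $\alpha'=d/2$, so that $l\theta/2=\rho_l$. The indices with this value of $l$ contribute to (6) at most
$$Cn^{-\rho_l}\sum_{Z\ge0}(1+Z)^m2^{-(1-\theta)sZ/(l-1)}\le Cn^{-\rho_l}.$$
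Summing over $2\le l\le m$ ends the proof. □

4.2. *Proof of Theorem 3.* Let $f^\gamma(x)=1+\gamma(1/2-x^1)$, which lies in $\mathcal F$ for small $\gamma$. The derivative of $\int\Phi(f^\gamma)$ in $\gamma$ is $\gamma\Phi''(1)/12+O(\gamma^2)$. Fix a small $\gamma>0$ and compare $\gamma$ with $\gamma+c'n^{-1/2}$. For small $c'$, the two laws of the sample are at Hellinger distance at most $1/2$, while the two functionals differ by at least $cn^{-1/2}$. Le Cam's two-point bound proves the first claim.

For the second claim, note from (2) that
$$\rho_l\le1/2\iff2\sigma_l\le d,\tag{7}$$
and that the same equivalence holds with strict inequalities. Choose $2^J\sim n^{l/((l-1)d+2\sigma_l)}$. By (7), $2^{Jd}\ge n$.

Apply Lemma 3 with $a_i=J+i$, taking the cubes of $\mathcal D_J$ as both blocks and subblocks. These cubes are free. Flipping digit $J+i$ on $Q\in\mathcal D_J$ is a product of swaps, one in each cube of $\mathcal D_{J+i-1}$ contained in $Q$. Every Haar-invariant estimator therefore satisfies the hypothesis of the lemma. We have $K=K'=2^{Jd}$ and $\Pi\ge c2^{-J\sigma_l}$, so
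$$R_n(\Phi)\ge c\min\{2^{-J\sigma_l},\ 2^{Jd(l-1)/2}n^{-l/2}\}\ge cn^{-\rho_l}.$$

For $\Phi(y)=y^m$, the derivatives of orders $2,\dots,m$ are nonzero at 1, and Theorem 2 supplies the matching upper bound. □

REMARKS.

1. For $s\le1$, the sequence $\rho_l=l^2s/(l(d+2s)-d)$ increases for $l\ge2$, and we recover (1). For $s>1$, we have $\rho_2<4s/(d+4s)$. By (7), the rate is parametric exactly when $2\sigma_2\ge d$, that is, when $s\ge\max(d/4,\,d/2-1)$. This proves points 1 and 2 of the Introduction.

2. For $s\ge1$,
$$\frac1{\rho_{l+1}}-\frac1{\rho_l}=\frac1{l(l+1)}\Big\{\frac{d\,(s-l(l-1))}{(s+l-1)(s+l)}-2\Big\}.$$
Hence $\rho_{l+1}<\rho_l$ if and only if
$$d\,(s-l(l-1))>2(s+l-1)(s+l).\tag{8}$$
If (8) holds for $l$, it holds for all smaller values down to 2. It also implies $d>2\sigma_{l+1}$, and so $\rho_{l+1}<1/2$. Thus (8) is exactly the condition for $\int f^{l+1}$ to have a slower invariant rate than $\int f^l$. For the cube this first occurs at $d=28$, with $5<s<6$.

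3. The bound $n^{-\rho_l}$ uses only swaps inside cubes of volume at most $1/n$. It remains true for estimators that make arbitrary use of the positions of the larger cubes.

**5. The number of levels in dimension one.** We now take $d=1$ and $\Phi(y)=y^3$.

DEFINITION 4. An estimator *uses at most $\ell$ levels* if it is a function of the array $(G_j(X_i,X_{i'}))$ with $j$ restricted to a nonrandom set of at most $\ell$ integers. This set may depend on $n$ and $\mathcal F$.

THEOREM 4. *Let $d=1$, $\Phi(y)=y^3$ and $0<s<1/4$. The infimum of $R(T)$ over estimators using at most $\ell$ levels is of order $n^{-\kappa_\ell}$, where*
$$\kappa_1=\frac{3s}{1+2s},\qquad\kappa_2=\min\Big\{\frac{18s}{5+12s},\frac{4s}{1+4s}\Big\},\qquad\kappa_\ell=\frac{4s}{1+4s}\quad(\ell\ge3).$$
*In particular, $\kappa_1<\kappa_3$, and $\kappa_2<\kappa_3$ if and only if $s<1/12$.*

5.1. *Upper bounds.* We use the decomposition of Kerkyacharian and Picard. For $n\le2^{j_1}\le2^{j_2}\le2^{j_3}$, let $T$ be the product estimator of
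$$\Theta=\int(E_{j_1}f)^3+3\int E_{j_1}f\,(D_{j_1,j_3}f)^2+\int(D_{j_1,j_2}f)^3.$$
By (iii), it uses only the levels $j_1,j_2,j_3$. By (i) and (ii),
$$\int f^3-\Theta=3\int E_{j_1}f\,(f-E_{j_3}f)^2+3\int D_{j_1,j_2}f\,(f-E_{j_2}f)^2+\int(f-E_{j_2}f)^3.$$
Inequality (3) and Lemma 2 give
$$R(T)\le C\big\{2^{-2sj_3}+2^{-s(j_1+2j_2)}+n^{-3/2}(2^{(j_1+j_3)/2}+2^{j_2})\big\}.$$
The following choices yield the stated rates.

| Case | $2^{j_1}\sim$ | $2^{j_2}\sim$ | $2^{j_3}\sim$ |
|---|---|---|---|
| one level | $n^{3/(2+4s)}$ | $n^{3/(2+4s)}$ | $n^{3/(2+4s)}$ |
| two levels, $s<1/12$ | $n^{6/(5+12s)}$ | $n^{6/(5+12s)}$ | $n^{9/(5+12s)}$ |
| two levels, $s\ge1/12$ | $n$ | $n$ | $n^{2/(1+4s)}$ |
| three levels, $s<1/12$ | $n$ | $n^{3/(2+8s)}$ | $n^{2/(1+4s)}$ |

5.2. *Lower bounds.* All these estimators are Haar-invariant, so Theorem 3 gives $R(T)\ge cn^{-4s/(1+4s)}$. Now let $T$ use only the levels $J\le J'$. It is unchanged by any bijection that permutes the intervals of $\mathcal D_J$ and also those of $\mathcal D_{J'}$. All the flips in the following four applications of Lemma 3 have this property. Subblocks coincide with blocks except in (d).

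(a) Take $l=2$ and $a_1=J'+1$. Define the blocks by fixing the values of arbitrarily many later digits. Then $K$ is as large as we wish, and
$$R(T)\ge c2^{-2sJ'}.$$

(b) If $2^J\ge n$, take $l=3$ and $(a_1,a_2)=(1,2)$. Define the blocks by fixing digits $3,\dots,J$. Then $K=2^{J-2}$ and
$$R(T)\ge c\min\{1,\ 2^Jn^{-3/2}\}.$$

(c) If $2^{J'}\ge n$ and $J'\ge J+2$, take $l=3$ and $(a_1,a_2)=(J+1,J+2)$. Define the blocks by fixing all other digits up to $J'$. Then $K=2^{J'-2}$ and
$$R(T)\ge c\min\{2^{-3sJ},\ 2^{J'}n^{-3/2}\}.$$

(d) If $2^J\ge n$ and $J'>J$, take $l=3$ and $(a_1,a_2)=(1,J+1)$. Define the blocks by fixing digits $2,\dots,J$, and the subblocks by also fixing digits $J+2,\dots,J'$. Then $K=2^{J-1}$, $K'=2^{J'-2}$ and
$$R(T)\ge c\min\{2^{-2sJ},\ 2^{(J+J')/2}n^{-3/2}\}.$$

For one level we have $J=J'$. Use (a) if $2^J\le n^{3/(2+4s)}$, and (b) otherwise. Both give $cn^{-\kappa_1}$.

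For two levels, only the case $s<1/12$ remains. Put
$$\delta=n^{-18s/(5+12s)},\qquad A=\delta^{-1/(3s)},\qquad A'=\delta^{-1/(2s)}.$$
Then $A\ge n$, $A'/A\to\infty$ and $(AA')^{1/2}n^{-3/2}=\delta$. If $2^{J'}\le A'$, use (a). Otherwise use (c) when $2^J\le A$, (d) when $A<2^J\le A'$, and (b) when $2^J>A'$. In every case $R(T)\ge c\delta$. □

**6. Extensions.** We return to arbitrary $d$ and $s$. Put $\rho_*=\min\{1/2,\rho_2,\rho_3,\dots\}$. By (7), only finitely many of the $\rho_l$ are below $1/2$.

THEOREM 5. *For every $\Phi\in C^\infty(I)$, $R_n(\Phi)\le Cn^{-\rho_*}$. If $\Phi^{(l)}(1)\ne0$ for all $l\ge2$, then $R_n(\Phi)\asymp n^{-\rho_*}$.*

This covers the entropy, $\Phi(y)=-y\log y$, provided that $0\notin I$.

PROOF. The lower bound follows from Theorem 3. For the upper bound we expand around a pilot estimate, as in Birgé and Massart (1995).

Let $\tilde f$ be the histogram of half of the sample at the level $2^{j_*}\sim n^{1/(d+2t)}$, with its values projected on $I$. Choose $m\ge2$ such that $(m+1)t/(d+2t)\ge1/2$. By (3) and Rosenthal's inequality,
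$$\sup_xE|\tilde f(x)-f(x)|^{2m+2}\le C\{2^{-j_*t}+(2^{j_*d}/n)^{1/2}\}^{2m+2}\le C/n.$$
Taylor's formula at $\tilde f$ reads
$$\Phi(f)=\sum_{k=0}^mg_kf^k+O(|f-\tilde f|^{m+1}),$$
where each $g_k$ is a fixed bounded function of $\tilde f$. In particular, $g_k\in V_{j_*}$. The integral of the remainder has mean square at most $C/n$.

Condition on $\tilde f$ and use the other half of the sample, whose level $j_0$ is at least $j_*$. The integral $\int g_0$ is known. Estimate $\int g_1f$ by an empirical mean, and $\int g_kf^k$ by $T_k(g_k)$ for $k\ge2$. Theorem 2 gives the required bound.

Applying $\tau\in\Gamma$ to the whole sample composes every histogram, and hence every $g_k$, with $\tau^{-1}$. The resulting estimator is therefore Haar-invariant. □

Our results also solve a problem in which all estimators are allowed. Suppose that we only see $\tau X_1,\dots,\tau X_n$ for an unknown $\tau\in\Gamma$. This is a nested scrambling of digits, akin to that of Owen (1995). The upper bounds of Theorems 2 and 5 persist, by invariance. In the proof of Lemma 3, invariance serves only to replace two densities by mixtures of their scrambled versions, and the functional is constant on each mixture. The exact rates in Theorems 3 and 5 are therefore also the minimax rates for scrambled samples.

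## APPENDIX

We prove Lemma 3 first, and then the shorter variance bound.

**A.1. Proof of Lemma 3.** Let $\mu_\pm$ be the uniform law on $\{\varepsilon\in\{-1,1\}^l:\ \varepsilon_1\cdots\varepsilon_l=\pm1\}$. For a smooth function $\Psi$, applying the fundamental theorem of calculus in each variable gives
$$\int\Psi\,d\mu_+-\int\Psi\,d\mu_-=2^{1-l}\int_{[-1,1]^l}\partial_1\cdots\partial_l\Psi(\varepsilon)\,d\varepsilon.\tag{9}$$
We use this identity once for the functional and once for the likelihood.

A.1.1. *Two densities.* Let $r_b(x)$ be $1$ or $-1$ according as digit $b$ of $x$ is 0 or 1. Then $1/2-x^1=\sum_b2^{-b-1}r_b(x)$. Fix a smooth 1-periodic function $\chi$ with values in $[0,1]$, equal to 0 near the integers and to 1 on $[1/4,3/4]$. For $\gamma,\eta\in(0,1]$, define the free functions
$$v=1+\gamma\sum_{b\notin\{a_1,\dots,a_{l-1}\}}2^{-b-1}r_b,$$
$$h_i=\gamma\{2^{-a_i-1}+2^{-as}\chi(2^ax^1)\}\quad(i<l),\qquad h_l=\gamma\eta\,2^{-as}\chi(2^ax^1).$$
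Put $\psi_i=h_ir_{a_i}$ for $i<l$, and $\psi_l=h_l\,r_{a_1}\cdots r_{a_{l-1}}$. Each $\psi_i$ has integral zero on every free set. Our two densities are
$$f_\pm=v+\sum_{i<l}\psi_i\pm\psi_l=1+\gamma\Big(\frac12-x^1\Big)+\gamma2^{-as}\chi(2^ax^1)\Big\{\sum_{i<l}r_{a_i}\pm\eta\prod_{i<l}r_{a_i}\Big\}.$$
For consecutive positions, the last product is Prouhet's sign pattern.

The expression in braces can jump only where $2^ax^1$ is an integer, and $\chi(2^ax^1)$ vanishes near these points. The last term is therefore smooth, and its derivatives of order $k\le p+1$ are bounded by $C\gamma2^{a(k-s)}$. Its Hölder norm of order $s$ is at most $C\gamma$.

We can thus fix $\gamma$, independently of $\eta$ and of the positions, so that the following hold:

- $f_\pm\in\mathcal F$;
- $1/2\le v\le3/2$ and $\sum_i\|h_i\|_\infty\le1/4$;
- for every $\varepsilon\in[-1,1]^l$, the function $v+\sum_i\varepsilon_ih_i$ takes its values in a subinterval of $I$ on which $\Phi^{(l)}/\Phi^{(l)}(1)\ge1/2$.

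We have $\prod_i\|h_i\|_\infty\le\eta\Pi$. On the set where $\chi(2^ax^1)=1$, whose volume is at least $1/2$, we have $\prod_ih_i\ge(\gamma/2)^l\eta\Pi$.

A.1.2. *Gap between the functionals.* Put $\Theta_\pm=\int\Phi(f_\pm)$. Averaging over the $2^{l-1}$ measure-preserving maps that flip a subset of the digits $a_i$ on all of $U$, we get
$$\Theta_\pm=\int_U\int\Phi\Big(v+\sum_i\varepsilon_ih_i\Big)\,d\mu_\pm(\varepsilon)\,dx.$$
The mixed derivative of the integrand in $\varepsilon$ is $\Phi^{(l)}(v+\sum_i\varepsilon_ih_i)\prod_ih_i$, which does not change sign. By (9),
$$|\Theta_+-\Theta_-|\ge c\eta\Pi.\tag{10}$$

A.1.3. *Two mixtures.* Draw independent uniform signs $\theta_{A,i}$, for each block $A$ and each $i<l$, and $\zeta_{A'}$, for each subblock $A'$. Let $\tau$ flip digit $a_i$ on $A$ when $\theta_{A,i}=-1$, and then flip digit $a$ on $A'$ when $\zeta_{A'}=-1$. This map is a measure-preserving involution.

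Let $P_\pm$ be the average over $\tau$ of the law of $n$ independent observations with density $f_\pm\circ\tau$. By hypothesis, $T$ has the same law under $P_\pm$ as under sampling from $f_\pm$.

Write $\zeta(x)=\zeta_{A'}$ for $x\in A'$. Set $\phi_i=\psi_i/v$ for $i\le l-2$, and $\phi_i=\zeta\psi_i/v$ for $i=l-1,l$. On a block $A$,
$$f_\pm\circ\tau=v\Big(1+\sum_{i=1}^l\varepsilon_{A,i}\phi_i\Big),$$
where $\varepsilon_A=(\theta_{A,1},\dots,\theta_{A,l-1},\pm\prod_i\theta_{A,i})$ has law $\mu_\pm$. Also,
$$\sum_i\|\phi_i\|_\infty\le\frac12,\qquad\prod_i\|\phi_i\|_\infty\le C\eta\Pi.$$

The probability of $A$ is $p_A=\int_Av$, whatever the signs. The block labels of the observations therefore have the same law under $P_+$ and $P_-$, and are independent of $\tau$. Given these labels, different blocks are independent. If $A$ contains $\nu$ observations, their joint density with respect to $(v1_A/p_A)^{\otimes\nu}$ is
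$$\Lambda_\pm=\int\Psi\,d\mu_\pm,\qquad\Psi(\varepsilon)=E_\zeta\prod_{u=1}^\nu\Big(1+\sum_i\varepsilon_i\phi_i(x_u)\Big).$$

A.1.4. *Distance between the mixtures.* We make three observations.

1. Each factor of the product lies in $[1/2,3/2]$. Hence $\Lambda_\pm\ge2^{-\nu}$.

2. Each factor is affine in $\varepsilon$, so $\partial_1\cdots\partial_l\Psi$ is a sum over the injections of $\{1,\dots,l\}$ into $\{1,\dots,\nu\}$. By (9), $\Lambda_+=\Lambda_-$ when $\nu<l$, and in general
$$|\Lambda_+-\Lambda_-|\le C\nu^l(3/2)^\nu\eta\Pi.$$

3. If the $x_u$ lie in distinct subblocks, averaging over $\zeta$ removes $\varepsilon_l$ from $\Psi$, and again $\Lambda_+=\Lambda_-$. Under the reference measure, the probability that two of the $x_u$ share a subblock is at most $3\nu^2K/K'$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The two conditional laws on $A$ then satisfy
$$H^2\le\int\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_-}\le C\,5^\nu1_{\nu\ge l}\,\frac K{K'}\,\eta^2\Pi^2,$$
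where the integral is taken against the reference measure and we used $\nu^{2l+2}(9/2)^\nu\le C5^\nu$.

The probability that $A$ contains $\nu$ observations is at most $(np_A)^\nu/\nu!$. Since $np_A\le3n/(2K)\le6$,
$$\sum_{\nu\ge l}\frac{(5np_A)^\nu}{\nu!}\le C\Big(\frac nK\Big)^l.$$
The squared Hellinger distance is subadditive over independent components. Summing over the $K$ blocks and averaging over the labels gives
$$H^2(P_+,P_-)\le C_0\,\eta^2\Pi^2\,\frac{n^l}{K^{l-2}K'}.\tag{11}$$

A.1.5. *Conclusion.* Take the largest $\eta\le1$ for which the right side of (11) is at most $1/4$. The total variation distance between $P_+$ and $P_-$ is then at most $1/2$. Hence
$$2R(T)^2\ge E_{P_+}(T-\Theta_+)^2+E_{P_-}(T-\Theta_-)^2\ge\frac{(\Theta_+-\Theta_-)^2}2\int\min(dP_+,dP_-)\ge\frac{(\Theta_+-\Theta_-)^2}4.$$
Our choice of $\eta$ gives $\eta\Pi\ge c\min\{\Pi,(K^{l-2}K'/n^l)^{1/2}\}$. Together with (10), this proves the lemma. □

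**A.2. Proof of Lemma 2.** Put $\alpha_u=E_{j_u}f(x)\,E_{j_u}f(y)$, so that $0\le\alpha_u\le M^2$. The covariance of $\hat E^u_{j_u}(x)$ and $\hat E^u_{j_u}(y)$ is
$$\xi_u=N^{-1}\{G_{j_u}(x,y)E_{j_u}f(x)-\alpha_u\},$$
and $|\xi_u|\le C(1+G_{j_u}(x,y))/n$. Since the subsamples are independent,
$$\operatorname{Var}S=\iint g(x)g(y)\Big\{\prod_u(\alpha_u+\xi_u)-\prod_u\alpha_u\Big\}\,dx\,dy.$$
Expanding the product gives
$$\operatorname{Var}S\le C\|g\|_\infty^2\Big\{\frac1n+\sum_{\varnothing\ne W\subset\{1,\dots,m\}}n^{-|W|}\iint\prod_{u\in W}G_{j_u}(x,y)\,dx\,dy\Big\}.$$
By (iii), the term indexed by $W$ equals
$$\frac1n\prod_{u\in W,\ u\ne\max W}\frac{2^{j_ud}}n.$$
The index $m$ never occurs in this product, and the stated bound follows. □
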